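# Convex Surrogates for Adversarially Robust Two-Stage Learning-to-Defer: Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage Learning-to-Defer (L2D), a rejector sends each query to a fixed model or to one of $J$ experts, and an attacker can perturb the query to change that choice. Montreuil et al. (2025a) proved an $(\mathcal R,\mathcal G)$-consistency bound for this problem. Their surrogate is non-convex, and its minimizability gap is uncontrolled. We prove a linear bound of the same form, for the same target loss, with a **convex** surrogate and constant $1$. The learned scores are rescaled once after training, and some such step is necessary. A second surrogate in the same family removes the surrogate gap: the excess adversarial risk is at most $J$ times the excess surrogate risk, plus $J-1$ times the difference between the adversarial and clean Bayes risks. The coefficient $J-1$ is optimal among convex surrogates that treat input coordinates symmetrically, under any post-processing of the scores. Finally, for the exact worst-case routing cost, we give a gap-free non-convex bound and show that the best convex approximation factor under $\ell_\infty$ attacks is $(1+o(1))J$.

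## 1. Introduction

Learning-to-Defer allocates queries among a predictive model and several experts (Madras et al., 2018). In the two-stage version, the agents are fixed and only the rejector is learned (Mao et al., 2023a). Whoever can manipulate the rejector's input can therefore choose who answers.

Montreuil et al. (2025a) formalized this threat with an adversarial deferral loss. Their main theorem bounds its excess risk through a non-convex margin surrogate. Their algorithm, SARD, minimizes a convex upper bound on that surrogate, but its guarantee is still measured against the optimum of the non-convex problem. Moreover, the minimizability gaps in these bounds do not vanish under attack, even over all measurable rejectors. This leaves open what solving a convex problem can guarantee for robust deferral.

Our contributions are:

1. We construct convex surrogates with linear $(\mathcal R,\mathcal G)$-consistency bounds for the adversarial deferral loss, one of them with constant $1$ for every $J$ (Theorem 5.4).
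2. We eliminate the surrogate gap (Theorem 5.5). The only remaining term is $J-1$ times the price of robustness. Convex training is thus Bayes-consistent with one expert, and with any number of experts when that price is zero.
3. We prove that $J-1$ is optimal for convex surrogates (Theorem 6.2) and, under the Unique Games Conjecture, for all efficient algorithms (Corollary 6.3).
4. We prove upper and lower bounds for the exact worst-case cost, which the adversarial deferral loss only bounds from above (Theorems 7.1 and 7.2).

## 2. Related Works

**Learning-to-Defer.** Consistent surrogates were developed by Mozannar and Sontag (2020) for one-stage L2D and by Mao et al. (2023a) for two-stage L2D. The adversarial bounds of Montreuil et al. (2025a) were extended to the one-stage setting by Montreuil et al. (2025b). There too, the smooth relaxation is justified as an upper bound on another surrogate.

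**Adversarial robustness.** With the usual decision rule, standard convex losses are not adversarially calibrated (Bao et al., 2020; Awasthi et al., 2021; Meunier et al., 2022). Multiclass consistency bounds therefore use non-convex margin losses (Awasthi et al., 2022; Mao et al., 2023b). For two classes, Frank and Niles-Weed (2023) give a gap-free bound for the $\rho$-margin loss, and Frank (2025) gives distribution-dependent bounds for convex losses. Rounding a convex relaxation is also known for two classes (Bungert et al., 2023; Lange et al., 2026). Our case $J=1$ rests on the same phenomenon.

For $K$ classes, Zhang et al. (2026, Corollary 4.3) round an optimal fractional classifier of accuracy $a$ with a loss of at most $(1-2/K)\min\{a,1-a\}$. For deferral with $J\ge2$, this gives an additive error of the order of the total cost of all agents, even when robustness is free.

**Labeling problems.** Our tools come from approximation algorithms for labeling (Kleinberg and Tardos, 2002). The rescaling step is the exponential-clock rounding of Ge et al. (2011) and Buchbinder et al. (2013). The closest combinatorial result is due to Mirzakhani and Vondrák (2015). Following Ene and Vondrák (2014), they identified $k-1$ as the approximation threshold for hypergraph labeling with lists of $k$ colors. Our factor $J$ is its counterpart, and we use their counting argument. Our lower bounds also use the symmetry-gap method (Vondrák, 2013; Ene et al., 2013).

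## 3. Preliminaries

**Two-stage Learning-to-Defer.** The agents are $\mathcal A=\{0,\dots,J\}$, with $J\ge1$ and $K=J+1$. Agent $0$ is a model $g\in\mathcal G$. An example drawn from $\mathcal D$ determines an input $x\in\mathbb R^d$ and an integrable cost vector $c\in[0,\infty)^K$, in which only $c_0$ depends on $g$. This covers classification, regression and multi-task costs. Put
$$C=\sum_jc_j,\qquad \tau_j=C-c_j .$$
A bar denotes conditional expectation given $x$. The clean Bayes risk is $\mathcal E_{\rm cl}=\mathbb E[\min_j\bar c_j]$. We omit $g$ from the notation when it is fixed.

**Adversarial deferral loss.** A rejector is a Borel map $r:\mathbb R^d\to\mathbb R^K$. Let $B(x)$ be the closed $\ell_p$ ball of radius $\gamma>0$ around $x$, where $1\le p\le\infty$. The agents that the attacker can reach form the set
$$S_r(x)=\bigcup_{x'\in B(x)}\arg\max_j r_j(x').$$
Ties favor the attacker, as in the proofs of Montreuil et al. (2025a). Their adversarial deferral loss is
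$$\tilde\ell(r,x,c)=\sum_j\tau_j1_{S_r(x)\ne\{j\}}-(J-1)C=C-\sum_j\tau_j1_{S_r(x)=\{j\}}.\tag{1}$$
It equals $c_j$ if $S_r(x)=\{j\}$, and $C$ if several agents are reachable. Suprema of Borel functions over balls are universally measurable, and we take expectations in the completed measures.

**Consistency bounds.** For a loss $L$, write $\mathcal E_L(r)=\mathbb E[L]$ and $\mathcal E^*_L(\mathcal R)=\inf_{r\in\mathcal R}\mathcal E_L(r)$. The infimum over all rejectors is $\mathcal E^B_L$. The minimizability gap is
$$\mathcal U_L(\mathcal R)=\mathcal E_L^*(\mathcal R)-\mathbb E\Big[\inf_{r\in\mathcal R}\mathbb E[L\mid x]\Big].$$
We abbreviate $\Delta_L(r)=\mathcal E_L(r)-\mathcal E_L^*(\mathcal R)+\mathcal U_L(\mathcal R)$. The same definitions apply to $\mathcal G$ and to $(\mathcal R,\mathcal G)$, with the usual assumption that the pointwise infima are measurable.

Let $\Psi_\rho(t)=\min\{1,(1-t/\rho)_+\}$ and $\Psi^u(t)=\int_0^t(1+a)^{-u}da$, where $\rho,u>0$. Montreuil et al. (2025a) use the surrogate
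$$\Phi^{\rho,u}=\sum_j\tau_j\sup_{x'\in B(x)}\Psi^u\Big(\sum_{k\ne j}\Psi_\rho\big(r_j(x')-r_k(x')\big)\Big).$$
For symmetric, locally $\rho$-consistent classes, their main theorem has the form
$$\Delta_{\tilde\ell}(r,g)\le\kappa\,\Delta_{\Phi^{\rho,u}}(r)+\Delta_{c_0}(g).\tag{2}$$
We use the following hypothesis instead.

**Assumption 3.1.** The class $\mathcal R$ contains the constant rejectors $\rho e_0,\dots,\rho e_J$.

The two hypotheses are formally incomparable. Both hold for affine scores, for networks with output biases, and for all measurable functions.

## 4. Limits of the Existing Guarantee

**The constant.** Inequality (2) is stated with $\kappa=\Psi^u(1)<1$, but its proof gives $\kappa=1/\Psi^u(1)$. The latter value is needed. At a single point with $c=(0,1)$, the rejector $\rho e_1$ has target excess $1$ and surrogate excess $\Psi^u(1)$.

**The gaps.** Over all rejectors, the target gap equals
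$$\mathcal U:=\mathcal E^B_{\tilde\ell}-\mathcal E_{\rm cl},$$
which we call the *price of robustness*. Take two distinct, equally likely inputs whose balls meet. With costs $(0,1)$ and $(1,0)$, we get $\mathcal U=1/2$.

The surrogate gap can be positive even if $\mathcal U=0$. Give the same inputs the costs $(0,1,2)$ and $(0,2,1)$, so that agent $0$ is always best. The pointwise optimum of $\Phi^{\rho,u}$ is $2\Psi^u(1)+\Psi^u(2)$. Ranking the scores at a common point of the balls shows that every rejector has surrogate risk at least $\frac32(\Psi^u(1)+\Psi^u(2))$. Hence $\Delta_{\Phi^{\rho,u}}(r)\ge\frac12(\Psi^u(2)-\Psi^u(1))>0$ for all $r$.

**Convexity.** Substituting a convex loss in (2) cannot work. The following statement is a deferral version of the negative results cited in Section 2.

**Proposition 4.1 (Post-processing is necessary).** *Let $\mathcal R$ be convex and satisfy Assumption 3.1. For each $(x,c)$, let $\Phi(r,x,c)$ be real-valued, convex in $r$ and bounded below. There is no function $\Gamma$ with $\Gamma(0)=\Gamma(0^+)=0$ such that $\Delta_{\tilde\ell}(r)\le\Gamma(\Delta_\Phi(r))$ for all $r\in\mathcal R$ and all distributions.*

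The proof is in Appendix A.1.

## 5. A Convex Consistent Formulation for Two-Stage Learning-to-Defer

### 5.1 Convex Surrogates and Rescaled Rejectors

Normalize the scores by the affine map
$$v_j(x)=\frac1K+\frac1\rho\Big(r_j(x)-\frac1K\sum_kr_k(x)\Big),$$
so that $\sum_jv_j(x)=1$.

**Definition 5.1 (Convex adversarial deferral surrogates).** For $\lambda\in[0,1]$,
$$\Phi^\lambda(r,x,c)=\sum_j\tau_j\sup_{x'\in B(x)}\sum_{k\ne j}v_k(x')_+-(J-1)C+\lambda C\Big(\sum_k\sup_{x'\in B(x)}v_k(x')_+-1\Big).$$

This loss is convex in $r$ and equals $c_j$ at $r=\rho e_j$. Its first term is an adversarial form of the constrained hinge loss of Lee et al. (2004). Its last term is a convex proxy for $\lambda C$ times the number of extra reachable agents.

**Definition 5.2 (Rescaled rejector).** Let $\xi_0,\dots,\xi_J$ be independent standard exponential variables. Set $r^\xi_j(x)=v_j(x)/\xi_j$.

The vector $\xi$ is drawn once, and **the attacker knows it**. The deployed rejector is deterministic. It differs from $r$ by an affine change of the output layer, so it stays in $\mathcal R$ whenever $\mathcal R$ is closed under such changes.

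Fix $x$. Let $\pi=v_+/\|v_+\|_1$, which takes values in the probability simplex, and define
$$a_j=\inf_{B(x)}\pi_j,\qquad b_j=\sup_{B(x)}\pi_j,\qquad\delta=1-\sum_ja_j\ge0,\qquad\eta=\sum_jb_j-1\ge0.$$

**Lemma 5.3 (Stability on a ball).** *For every $j\in\mathcal A$,*
$$\Pr_\xi\big(S_{r^\xi}(x)=\{j\}\big)\ge\frac{a_j}{1+\min\{\eta,(J-1)\delta\}}.$$

The proof is in Appendix A.2.

### 5.2 Theoretical Guarantees

**Theorem 5.4 (Convex $(\mathcal R,\mathcal G)$-consistency bounds).** *Let $\kappa_\lambda=1+(1-\lambda)(J-1)$. For every distribution and every rejector,*
$$\mathbb E_\xi\,\mathcal E_{\tilde\ell}(r^\xi)-\mathcal E_{\rm cl}\le\kappa_\lambda\big(\mathcal E_{\Phi^\lambda}(r)-\mathcal E_{\rm cl}\big).\tag{3}$$
*Under Assumption 3.1, for all $r\in\mathcal R$ and $g\in\mathcal G$,*
$$\begin{aligned}\mathbb E_\xi\,\mathcal E_{\tilde\ell}(r^\xi,g)-\mathcal E^*_{\tilde\ell}(\mathcal R,\mathcal G)+\mathcal U_{\tilde\ell}(\mathcal R,\mathcal G)\le{}&\kappa_\lambda\Big(\mathcal E_{\Phi^\lambda}(r)-\mathcal E^*_{\Phi^\lambda}(\mathcal R)+\mathcal U_{\Phi^\lambda}(\mathcal R)\Big)\\&+\mathcal E_{c_0}(g)-\mathcal E^*_{c_0}(\mathcal G)+\mathcal U_{c_0}(\mathcal G).\end{aligned}$$

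The proof is in Appendix A.3. In particular, some fixed $\xi$ satisfies the bound. For $\lambda=1$ we obtain (2) with a convex surrogate and constant $1$. The constant rejectors show that this value cannot be reduced.

Next we remove the surrogate gap. Call $\mathcal R$ *universal* if its members approximate every continuous rejector uniformly on each compact set. ReLU networks of unrestricted width are an example.

**Theorem 5.5 (Bounds without a surrogate gap).** *Let $\mathcal R$ be universal, let $x$ have compact support, and let $r\in\mathcal R$.*

*(a) We have $\mathcal E^*_{\Phi^0}(\mathcal R)\le\mathcal E^B_{\tilde\ell}$ and*
$$\mathbb E_\xi\,\mathcal E_{\tilde\ell}(r^\xi)-\mathcal E^B_{\tilde\ell}\le J\big(\mathcal E_{\Phi^0}(r)-\mathcal E^*_{\Phi^0}(\mathcal R)\big)+(J-1)\,\mathcal U.\tag{4}$$
*After adding $\Delta_{c_0}(g)$ on the right, one may replace $\mathcal E^B_{\tilde\ell}$ on the left by its infimum over $\mathcal G$.*

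*(b) For every rejector $h$ with $|S_h(x)|\le s$ almost surely,*
$$\mathbb E_\xi\,\mathcal E_{\tilde\ell}(r^\xi)-\mathcal E_{\rm cl}\le\mathcal E_{\Phi^1}(r)-\mathcal E^*_{\Phi^1}(\mathcal R)+\Big(s+\frac{s-1}J\Big)\big(\mathcal E_{\tilde\ell}(h)-\mathcal E_{\rm cl}\big).$$

The proof is in Appendix A.4. Part (a) gives Bayes-consistency at a linear rate if $J=1$ or $\mathcal U=0$. This includes the three-agent example of Section 4, where the right side of (2) stays bounded away from zero. Part (b) adapts to $s$ without knowing it. If a good rejector has at most two reachable agents per ball, the factor is $2+1/J$.

These bounds lead to an algorithm, which we call CARD (**C**onvex **A**dversarial **R**escaled **D**eferral). It trains $r$ on $\Phi^\lambda$, draws $N$ independent vectors $\xi$, and keeps the vector $\hat\xi$ with the smallest adversarial deferral loss on $n$ independent validation examples.

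**Proposition 5.6 (Guarantee for CARD).** *Suppose $C\le M$. Let $\epsilon>0$, $\zeta\in(0,1)$ and $N=\lceil(1+1/\epsilon)\ln(2/\zeta)\rceil$. With probability at least $1-\zeta$,*
$$\mathcal E_{\tilde\ell}(r^{\hat\xi})-\mathcal E_{\rm cl}\le(1+\epsilon)\kappa_\lambda\big(\mathcal E_{\Phi^\lambda}(r)-\mathcal E_{\rm cl}\big)+M\sqrt{2\ln(4N/\zeta)/n}.$$

*Proof.* The variable $\mathcal E_{\tilde\ell}(r^\xi)-\mathcal E_{\rm cl}$ is nonnegative. By (3) and Markov's inequality, it exceeds the first term on the right in all $N$ draws with probability at most $(1+\epsilon)^{-N}\le\zeta/2$. By Hoeffding's inequality, all $N$ validation risks are accurate to half of the second term, except with probability $\zeta/2$. ∎

### 5.3 Computational Complexity

The loss $\Phi^0$ needs $J+1$ inner maximizations per example, the same number as SARD. For $\lambda>0$ it needs twice as many. The number $N$ of candidates does not depend on $J$, $d$ or $\mathcal R$. As in (2), our guarantees refer to exact suprema.

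## 6. Optimality of the Guarantees

**Definition 6.1 (Convex scheme).** A convex scheme specifies, for each dimension $d$, a nonempty convex set $\mathcal V$ of Borel maps $f:\mathbb R^d\to\mathbb R^m$ and a real-valued loss $\Phi(f,x,c)$. For each $(x,c)$, the loss is convex in $f$ and bounded below. For every permutation $T$ of the input coordinates,
$$f\circ T\in\mathcal V\quad\text{and}\quad\Phi(f\circ T,x,c)=\Phi(f,Tx,c).$$
A *decoder* is any Borel map $\sigma:\mathbb R^m\to\mathbb R^K$. It may depend on $f$ and on the distribution.

The output dimension $m$ is arbitrary. The symmetry condition holds for losses built from the scores at $x$ and suprema over $B(x)$, including ours and that of SARD.

**Theorem 6.2 (Lower bound for convex schemes).** *Fix $p$, $\gamma$, an integer $2\le s\le K$, and $\alpha<sJ/K$. In some dimension there are a finitely supported distribution with $0$–$1$ costs and a rejector $h$, with $|S_h(x)|\le s$ almost surely and $\mathcal E_{\tilde\ell}(h)>\mathcal E_{\rm cl}$, such that every convex scheme has a risk-minimizing sequence $(f_t)$ satisfying*
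$$\mathcal E_{\tilde\ell}(\sigma\circ f_t)-\mathcal E_{\rm cl}\ge\alpha\big(\mathcal E_{\tilde\ell}(h)-\mathcal E_{\rm cl}\big)\quad\text{for all }t\text{ and all decoders }\sigma.$$

The proof is in Appendix B.2. Take $s=K$ and note that $\mathcal E_{\tilde\ell}(h)-\mathcal E_{\rm cl}\ge\mathcal U$. It follows that the coefficient $J-1$ in (4) cannot be lowered, whatever rate is allowed in the surrogate excess. The factor $s+(s-1)/J$ in Theorem 5.5(b) exceeds the lower bound $s-s/K$ by a ratio of only $1+O(1/J)$.

**Corollary 6.3 (Lower bound for efficient algorithms).** *Let $J\ge2$, $1\le\alpha<J$, $p=\infty$ and $\gamma=1/2$. Under the Unique Games Conjecture, it is NP-hard, given a finitely supported distribution, to find a polynomial-time evaluable rejector with $\mathcal E_{\tilde\ell}(r)-\mathcal E^B_{\tilde\ell}\le(\alpha-1)\,\mathcal U$.*

This is also proved in Appendix B.2. A proof of the conjecture has been announced (OpenAI, 2026), but we keep it as a hypothesis.

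## 7. Guarantees for the Exact Worst-Case Cost

When two agents are reachable, $\tilde\ell$ charges the costs of all agents. An attacker who knows $c$ and submits one query can inflict only
$$\ell_{\max}(r,x,c)=\max_{j\in S_r(x)}c_j\le\tilde\ell(r,x,c).$$
Under Assumption 3.1 both losses have pointwise infimum $\min_j\bar c_j$, so Theorem 5.4 also holds for $\ell_{\max}$. To compete with the best rejector for $\ell_{\max}$ itself, we use two surrogates that each need a single inner maximization:
$$\Phi^{\rm mar}=\sup_{x'\in B(x)}\max_jc_j\Psi_\rho\Big(\max_kr_k(x')-r_j(x')\Big),\qquad\Phi^{\rm cvx}=\sup_{x'\in B(x)}\max_jc_j\,v_j(x')_+.$$
The second is convex.

**Theorem 7.1 (Single-attack bounds).** *Let $r\in\mathcal R$.*

*(a) If $\mathcal R$ consists of continuous rejectors and is closed under positive scaling, then*
$$\mathcal E_{\ell_{\max}}(r)-\mathcal E^*_{\ell_{\max}}(\mathcal R)\le\mathcal E_{\Phi^{\rm mar}}(r)-\mathcal E^*_{\Phi^{\rm mar}}(\mathcal R).$$

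*(b) If $\mathcal R$ is universal and $x$ has compact support, then*
$$\mathcal E_{\ell_{\max}}(r)\le K\,\mathcal E^B_{\ell_{\max}}+K\big(\mathcal E_{\Phi^{\rm cvx}}(r)-\mathcal E^*_{\Phi^{\rm cvx}}(\mathcal R)\big).$$

The proof is in Appendix A.5. Neither part uses post-processing. Part (a) follows the principle behind the binary bound of Frank and Niles-Weed (2023): the surrogate dominates the target and has the same optimal risk.

The next theorem shows that (4) has no analogue for $\ell_{\max}$ when $J\ge2$, and that the factor $K$ in (b) is asymptotically optimal.

**Theorem 7.2 (Lower bounds for the worst-case cost).** *In each case below there is a finitely supported distribution with $0$–$1$ costs on which every convex scheme has a risk-minimizing sequence $(f_t)$ satisfying the stated bound for all $t$ and all decoders $\sigma$.*

*(a) For $J\ge2$ and any $p$: $\mathcal E^B_{\ell_{\max}}=\mathcal E_{\rm cl}$, yet $\mathcal E_{\ell_{\max}}(\sigma\circ f_t)\ge\mathcal E^B_{\ell_{\max}}+1/12$.*

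*(b) For $p=\infty$ and all large $K$: $\mathcal E^B_{\ell_{\max}}>0$ and*
$$\mathcal E_{\ell_{\max}}(\sigma\circ f_t)\ge\big(K-10K^{3/4}\sqrt{\ln K}\big)\,\mathcal E^B_{\ell_{\max}}.$$

The proofs are in Appendices B.3 and B.4.

## 8. Conclusion

Robust two-stage deferral admits linear consistency bounds with convex surrogates, once the learned scores are rescaled. The worst-case cost of convexity is exactly $J-1$ times the price of robustness. Our lower bounds use high-dimensional inputs, so better factors may hold in fixed dimension. We have not evaluated CARD empirically.

## Appendix A. Proofs of the Consistency Results

### A.1 Proof of Proposition 4.1

Suppose $\Gamma$ exists, and choose $\epsilon>0$ with $\Gamma<1/2$ on $[0,\epsilon)$. Put all input mass at one point $x$, so that both gaps vanish. For $t\in[0,1]$, let $c=\mathbf 1-e_0$ with probability $1-t$, and $c=\mathbf 1-e_1$ otherwise. Let $N_t$ be the set of rejectors in $\mathcal R$ with surrogate excess below $\epsilon$. It is nonempty and convex.

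Members of $N_t$ have target excess below $1/2$. A rejector with a tie for the top score at $x$ has target excess $J-\min\{t,1-t\}\ge1/2$. So every member of $N_t$ has a unique top agent at $x$. Along a segment of rejectors, the top agent cannot change without a tie. Hence all members have the same top agent $j(t)$.

The optimal surrogate risk is finite and concave in $t$, hence continuous on $(0,1)$. A member of $N_t$ therefore lies in $N_{t'}$ for all $t'$ near $t$, and $j(t)$ is constant on $(0,1)$. But target excess below $1/2$ forces $j(1/4)=0$ and $j(3/4)=1$. ∎

### A.2 Proof of Lemma 5.3

We may assume $a_j>0$. Consider the event that $a_j/\xi_j>b_k/\xi_k$ for all $k\ne j$. On it, $\pi_j/\xi_j>\pi_k/\xi_k\ge0$ throughout $B(x)$. Hence $v_j/\xi_j>v_k/\xi_k$ there, and $S_{r^\xi}(x)=\{j\}$. Conditioning on $\xi_j$, the event has probability
$$\mathbb E\exp\Big(-\frac{\xi_j}{a_j}\sum_{k\ne j}b_k\Big)=\frac{a_j}{a_j+\sum_{k\ne j}b_k}.$$
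The denominator is at most $\sum_kb_k=1+\eta$. Also $b_k\le1-\sum_{i\ne k}a_i=a_k+\delta$, so the denominator is at most $(1-\delta)+J\delta$. ∎

### A.3 Proof of Theorem 5.4

Fix $x$. Put $\tau^*=\max_j\bar\tau_j$ and $D=\tau^*-\sum_j\bar\tau_ja_j$. Then
$$\min_j\bar c_j=\bar C-\tau^*,\qquad D\ge\tau^*\delta\ge0,\qquad\tau^*\le\bar C.$$

Since $\|v_+\|_1\ge1$, we have $v_+\ge\pi$ coordinatewise. Using $\sum_j\tau_j=JC$,
$$\Phi^\lambda\ge C-\sum_j\tau_ja_j+\lambda C\eta,\tag{5}$$
with equality if $v\ge0$ on $B(x)$. Consequently,
$$\mathbb E[\Phi^\lambda\mid x]-\min_j\bar c_j\ge D+\lambda\bar C\eta\ge0.\tag{6}$$

Let $\theta=\lambda\eta+(1-\lambda)(J-1)\delta$. By Lemma 5.3, $\Pr_\xi(S_{r^\xi}(x)=\{j\})\ge a_j/(1+\theta)\ge a_j(1-\theta)$. Then (1) gives
$$\begin{aligned}\mathbb E_\xi\,\mathbb E[\tilde\ell(r^\xi,x,c)\mid x]-\min_j\bar c_j&\le D+\theta\tau^*\\&\le D+(1-\lambda)(J-1)D+\lambda\bar C\eta\\&\le\kappa_\lambda(D+\lambda\bar C\eta).\end{aligned}$$
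Combining this with (6) and integrating over $x$ proves (3).

Both losses have conditional risk at least $\min_j\bar c_j$, and both equal $c_j$ at $\rho e_j$. Under Assumption 3.1, their pointwise infima over $\mathcal R$ are therefore $\min_j\bar c_j$. So the right side of (3) equals $\kappa_\lambda\Delta_{\Phi^\lambda}(r)$.

Let $\bar c_0^*=\inf_{g'\in\mathcal G}\bar c_0(g')$. The left side of the second claimed inequality exceeds the left side of (3) by
$$\mathbb E\Big[\min_j\bar c_j-\min\{\bar c_0^*,\bar c_1,\dots,\bar c_J\}\Big]\le\mathbb E[\bar c_0-\bar c_0^*]=\Delta_{c_0}(g).\qquad∎$$

### A.4 Proof of Theorem 5.5

**Lemma A.1.** *For every rejector $h$ and $\epsilon>0$, there are a continuous simplex-valued map $\pi$ and a compact set $Q$ such that $\mathbb E[C1_{x\notin Q}]\le\epsilon$ and, for all $x\in Q$ and $x'\in B(x)$, the vector $\pi(x')$ is supported on $S_h(x)$.*

*Proof.* The sets $\{x:S_h(x)=S\}$ form a finite, universally measurable partition. By inner regularity of the finite measure $A\mapsto\mathbb E[C1_{x\in A}]$, they have compact subsets $Q_S$ whose union $Q$ satisfies the first requirement.

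Let $Z_j$ be the union of the balls $B(x)$ over all $x\in Q_S$ with $j\notin S$. This set is compact. If $j$ maximizes $h(x')$, then $x'\notin Z_j$. Hence $\bigcap_jZ_j=\varnothing$. Put $d_j=\operatorname{dist}(\cdot,Z_j)$, or $d_j=1$ if $Z_j$ is empty. Then $\pi_j=d_j/\sum_kd_k$ has the required properties. ∎

The rejector $\rho\pi$ has $v=\pi$, so (5) is an equality for it. For $x\in Q$, its loss is $c_j$ if $S_h(x)=\{j\}$, and at most $C+\lambda C(|S_h(x)|-1)$ otherwise. Off $Q$, its loss is at most $KC$.

Changing the scores by at most $\epsilon'$ on $B(x)$ changes $\Phi^\lambda$ by at most $O_{K,\rho}(C\epsilon')$. We approximate $\rho\pi$ by members of $\mathcal R$ on the closed $\gamma$-neighborhood of the support of $x$, and then let $\epsilon\to0$. This yields
$$\mathcal E^*_{\Phi^\lambda}(\mathcal R)\le\mathcal E_{\tilde\ell}(h)+\lambda\,\mathbb E\big[C(|S_h(x)|-1)\big].\tag{7}$$

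**(a)** Take $\lambda=0$ and the infimum over $h$. Then $\mathcal E^*_{\Phi^0}(\mathcal R)-\mathcal E_{\rm cl}\le\mathcal U$. Substituting in (3) and subtracting $\mathcal U$ from both sides gives (4).

The loss $\tilde\ell$ is linear in $c$, and the coefficient of $c_0$ is a $\{0,1\}$-valued function of the rejector and $x$. Therefore $\mathcal E_{\tilde\ell}(h,g)-\mathcal E_{\tilde\ell}(h,g')\le\Delta_{c_0}(g)$ for all $h$ and $g'\in\mathcal G$. This proves the last assertion.

**(b)** Where $|S_h(x)|\ge2$, the conditional risk of $h$ exceeds $\min_j\bar c_j$ by $\tau^*\ge J\bar C/K$. So for $\lambda=1$ the last term of (7) is at most $(s-1)(K/J)(\mathcal E_{\tilde\ell}(h)-\mathcal E_{\rm cl})$. Substitute in (3) and use $1+(s-1)K/J=s+(s-1)/J$. ∎

### A.5 Proof of Theorem 7.1

**(a)** Since $\Psi_\rho(0)=1$, we have $\ell_{\max}\le\Phi^{\rm mar}\le C$. Let $h\in\mathcal R$. For $j\notin S_h(x)$, the continuous function $\max_kh_k-h_j$ has a positive minimum on $B(x)$. So $\Phi^{\rm mar}(th,x,c)=\ell_{\max}(h,x,c)$ for all large $t$, depending on $x$. Dominated convergence gives $\mathcal E^*_{\Phi^{\rm mar}}(\mathcal R)=\mathcal E^*_{\ell_{\max}}(\mathcal R)$, and the bound follows.

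**(b)** A top-scoring agent has $v_j\ge1/K$, so $\ell_{\max}\le K\Phi^{\rm cvx}$. With $\pi$ from Lemma A.1, $\Phi^{\rm cvx}(\rho\pi,x,c)$ is at most $\ell_{\max}(h,x,c)$ on $Q$ and at most $C$ elsewhere. The approximation argument used for (7) gives $\mathcal E^*_{\Phi^{\rm cvx}}(\mathcal R)\le\mathcal E^B_{\ell_{\max}}$. These two inequalities prove the claim. ∎

## Appendix B. Proofs of the Lower Bounds

We specify the law of $(x,c)$ directly. At each input below, either $c$ is a fixed $0$–$1$ vector, or the agents are split into groups and exactly one random group has cost $0$. Both cases arise from deterministic classifiers under the $0$–$1$ loss. When only ratios of risks matter, we leave the masses unnormalized.

### B.1 Embedding and Symmetrization

**Lemma B.1.** *Let $G$ be a finite simple graph with at least two nodes. In some $\ell_p^d$ there are distinct points $x_u$, one per node, such that for $u\ne u'$ the balls $B(x_u)$ and $B(x_{u'})$ meet exactly when $u$ and $u'$ are adjacent.*

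*Suppose a distribution on these points has masses and conditional cost laws that are constant on the orbits of a group of automorphisms of $G$. Then every convex scheme has a minimizing sequence $(f_t)$ such that, for every decoder $\sigma$, the map $u\mapsto S_{\sigma\circ f_t}(x_u)$ is constant on these orbits.*

We call a rejector with the last property *symmetric*.

*Proof.* For $p<\infty$, let $D$ be the number of nodes. Use one coordinate per node and one per edge. Give $x_u$ the value $1$ on the edges at $u$, the value $(D-\deg u)^{1/p}$ at $u$, and $0$ elsewhere. Then $\|x_u-x_{u'}\|_p^p$ equals $2D-2$ for adjacent nodes and $2D$ otherwise.

For $p=\infty$, use one coordinate per node. Give $x_u$ the value $0$ at $u$, the value $1$ at its neighbors, and $2$ elsewhere. The distances are $1$ for adjacent nodes and $2$ otherwise.

In both cases, scale so that the smaller of the two values of the distance becomes $2\gamma$. The automorphisms act on the points through coordinate permutations $T$.

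For each $T$ in the group, $f\circ T$ has the same surrogate risk as $f$. By convexity, averaging over the group turns a minimizing sequence into a minimizing sequence of invariant maps. Each $\sigma\circ f_t$ is then invariant, and $TB(x)=B(Tx)$ gives the claim. ∎

### B.2 Proofs of Theorem 6.2 and Corollary 6.3

**From labeling to deferral.** Consider a finite hypergraph with a nonempty list $L(y)\subseteq\mathcal A$ at each vertex $y$ and a probability distribution $\mu$ on its hyperedges. A labeling $\chi$ is *admissible* if $\chi(y)\in L(y)$ for all $y$. Let $\operatorname{cut}(\chi)$ be the $\mu$-mass of the hyperedges on which $\chi$ is not constant.

Embed the vertex–hyperedge incidence graph by Lemma B.1. Set $L(e)=\mathcal A$ for each hyperedge $e$. At $x_u$, let $c=\mathbf 1-e_j$ with $j$ uniform in $L(u)$. The conditional risk then exceeds $\min_j\bar c_j$ by

- $0$, if $S_r(x_u)$ is a singleton in $L(u)$;
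- $1/|L(u)|$, if it is any other singleton;
- $J-1+1/|L(u)|$, if it is not a singleton.

Give each vertex mass $K$, and each hyperedge mass $\mu(e)/(J-1+1/K)$. Write $X(r)=\mathcal E_{\tilde\ell}(r)-\mathcal E_{\rm cl}$. We use two facts.

(i) *Either $X(r)\ge1$, or there is an admissible $\chi$ with $S_r(x_y)=\{\chi(y)\}$ for all $y$ and $X(r)\ge\operatorname{cut}(\chi)$.* Indeed, a vertex with positive excess contributes at least $1$. If there is no such vertex, $\chi$ is defined, and $S_r(x_e)$ contains the labels of all vertices of $e$.

(ii) *For every admissible $\chi$ there is a rejector $h$ with $X(h)=\operatorname{cut}(\chi)$, $S_h(x_y)=\{\chi(y)\}$ and $S_h(x_e)=\chi(e)$.* The vertex balls are pairwise disjoint, and so are the hyperedge balls. Route $B(x_y)$ to $\chi(y)$, the rest of $B(x_e)$ to the label of one vertex of $e$, and all other points to agent $0$.

**Proof of Theorem 6.2.** Fix $n\ge2$. The vertices are the words $y\in\mathcal A^n$, and $L(y)$ is the set of letters in $y$. Let $H_m$ be the set of vectors in $\mathbb Z_{\ge0}^K$ with sum $m$, so that $|H_m|=\binom{m+J}J$.

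To draw a hyperedge from $\mu$, choose independently and uniformly a position $i\in[n]$, a histogram $\mathbf b\in H_{n-1}$, and an $s$-element set $A\subseteq\mathcal A$. Fill the positions other than $i$ with a uniformly random word of histogram $\mathbf b$. The hyperedge consists of the $s$ completions with $y_i\in A$. This instance is invariant under permutations of the positions.

The admissible labeling $y\mapsto y_1$ cuts a hyperedge exactly when $i=1$. Fact (ii) gives a rejector $h$ with $X(h)=1/n$ and $|S_h|\le s$ on the support.

Now let $\chi$ be an admissible labeling that depends only on the histogram of the word. Say that $\mathbf b\in H_{n-1}$ has color $j$ if $\chi(\mathbf b+e_k)=j$ for every $k$. The following count is that of Mirzakhani and Vondrák (2015).

If $\mathbf b$ has color $j$, admissibility at some $k\ne j$ gives $\mathbf b-e_j\in H_{n-2}$. The map $\mathbf b\mapsto\mathbf b-e_j$ is injective on colored histograms. Indeed, if $\mathbf b-e_j=\mathbf b'-e_{j'}$ with $j\ne j'$, then $\mathbf b+e_{j'}=\mathbf b'+e_j$ would carry both labels. So the fraction of uncolored histograms is at least
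$$1-\frac{|H_{n-2}|}{|H_{n-1}|}=\frac J{n+J-1}.$$

For an uncolored $\mathbf b$, the map $k\mapsto\chi(\mathbf b+e_k)$ has a fiber of some size $a$ with $1\le a\le K-1$. It is constant on at most $\binom as+\binom{K-a}s$ sets $A$. This expression is convex in $a$, and $s\ge2$, so it is at most $\binom{K-1}s$. The hyperedge is thus cut with conditional probability at least $s/K$. Hence
$$\operatorname{cut}(\chi)\ge\frac sK\cdot\frac J{n+J-1}.$$
This lower bound is below $1$. By (i), every symmetric rejector $r$ therefore satisfies
$$X(r)\ge\frac{sJ}K\cdot\frac n{n+J-1}\,X(h).$$
Take $n$ large and apply Lemma B.1. ∎

**Proof of Corollary 6.3.** Mirzakhani and Vondrák (2015) prove the following under the Unique Games Conjecture. For fixed $K\ge3$ and $\epsilon>0$, it is NP-hard to approximate within $K-1-\epsilon$ the minimum of $\operatorname{cut}(\chi)$ over admissible labelings of a $K$-uniform hypergraph with lists from $K$ colors.

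The reduction above takes polynomial time, and (ii) gives $\mathcal U\le\min_\chi\operatorname{cut}(\chi)$. Given $r$, label each vertex $y$ by a top agent at $x_y$, or by any member of $L(y)$ if that agent is not in the list. By (i), this labeling has cut at most $X(r)$. A rejector with $X(r)\le\alpha\,\mathcal U$ therefore gives an $\alpha$-approximation. ∎

### B.3 Proof of Theorem 7.2(a)

Take six *words* $y=(y_1,y_2)$ with distinct letters from $\{0,1,2\}$, and six *connectors* $(i,j)\in\{1,2\}\times\{0,1,2\}$. Join $(i,j)$ to the two words with $y_i=j$. Embed this graph by Lemma B.1 and give each node mass $1/12$. Swapping the two positions is an automorphism with no fixed node, and it preserves the following costs.

- At a word, $c$ is $\mathbf 1-e_{y_1}$ or $\mathbf 1-e_{y_2}$ with equal probability. The conditional $\ell_{\max}$-risk is $1/2$ if the reachable set is $\{y_1\}$ or $\{y_2\}$, and $1$ otherwise.
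- At a connector $(i,j)$, $c$ is $e_j$ or $\mathbf 1-e_j$ with equal probability. The conditional risk is $1/2$ if the reachable set equals $\{j\}$ or avoids $j$, and $1$ otherwise.

Thus $\mathcal E_{\rm cl}=1/2$. Route each word's ball to $y_1$, and the rest of each connector's ball to the label of one neighbor. The reachable set at $(1,j)$ is $\{j\}$, and the one at $(2,j)$ avoids $j$. So $\mathcal E^B_{\ell_{\max}}=1/2$.

Suppose a symmetric rejector had conditional risk $1/2$ at every node. It would select a winner in each of the three unordered pairs of letters. The connectors force each letter to win both of its pairs or neither. The total number of wins would be even, but it is three.

So some orbit of two nodes has conditional risk $1$, and the excess risk is at least $1/12$. Apply Lemma B.1. ∎

### B.4 Proof of Theorem 7.2(b)

Let $K\ge3$ and $\beta=(K\ln K)^{-1/2}$. Let $\nu$ be the law of a random set $F\subseteq\mathcal A$ that contains each agent independently with probability $\beta$. Given a family $\mathcal F$ of subsets of $\mathcal A$, call $N\subseteq\mathcal A$ a *core* if every $j\notin N$ has some $F\in\mathcal F$ with $F\setminus N=\{j\}$. Any superset of a core is a core.

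**Lemma B.2.** *If $\omega=\nu(\mathcal F)>0$, then $\mathcal F$ has a core of size at most $8\sqrt{K\ln K}/\omega$.*

*Proof.* Let $\omega_j=\Pr(F\cup\{j\}\in\mathcal F)=\Pr(F\in\mathcal F\mid j\in F)$. The functions $(1_{j\in F}-\beta)/\sqrt{\beta(1-\beta)}$ are orthonormal. Bessel's inequality for $1_{\mathcal F}$ gives $\beta\sum_j(\omega_j-\omega)^2\le\omega$. So at most $4/(\beta\omega)$ agents have $\omega_j<\omega/2$.

Draw $m=\lceil2\ln K/\omega\rceil\le3\ln K/\omega$ independent sets $F_1,\dots,F_m$. Let $N$ consist of their union and of all $j$ for which no $F_l\cup\{j\}$ lies in $\mathcal F$. Then $N$ is a core, and
$$\mathbb E|N|\le m\beta K+\frac4{\beta\omega}+Ke^{-m\omega/2}\le\frac{7\sqrt{K\ln K}}\omega+1\le\frac{8\sqrt{K\ln K}}\omega.\qquad∎$$

**Constraints.** Let $k=\lceil K^{3/4}\rceil$ and $n=K-k$, with $K$ large enough that $n\ge2$. A *word* is now a sequence of $n$ distinct agents. A *constraint* $e$ has a forbidden set $F_e$, a mass, and a scope, which is a set of words. There are two kinds.

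- For each word $y$, a *heavy* constraint has scope $\{y\}$ and mass $1$. It forbids the agents absent from $y$.
- For each $i\in[n]$ and $F\subseteq\mathcal A$, a *light* constraint $(i,F)$ forbids $F$ and has mass $\nu(F)/n$. Its scope consists of the words with $y_l\notin F$ for all $l\ne i$.

Discard the constraints with empty scope.

**Geometry.** We pass to a standard covering graph to remove short cycles. Let $I$ be the set of pairs $(y,e)$ with $y$ in the scope of $e$. For each such pair and each $q\in\mathbb Z_2^I$, join the lifted word $(y,q)$ to the lifted constraint $(e,q+1_{(y,e)})$.

A cycle in this graph projects to a closed non-backtracking walk in the bipartite word–constraint graph. The walk uses at least four distinct edges. It uses each an even number of times, because $q$ returns to its initial value. So the covering graph has no cycle of length $4$ or $6$.

Let $G$ join two lifted constraints when they share a lifted word. That word is unique, since there are no $4$-cycles. The three shared words of a triangle in $G$ coincide, since there are no $6$-cycles either. Hence every clique of $G$ has a common lifted word.

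Embed $G$ in $\ell_\infty^d$ by Lemma B.1. Spread the mass of $e$ equally over its lifts, and give each lift the cost vector $1_{F_e}$. The distribution is invariant under the group generated by permutations of positions and translations of $q$.

Balls in $\ell_\infty^d$ are boxes, and pairwise intersecting boxes have a common point. Applying this to the lifts adjacent to $(y,0)$ gives the following fact.

(∗) *If some constraints all have $y$ in their scope and their forbidden sets cover $\mathcal A$, then every rejector incurs cost $1$ at some lift of one of them.*

Applying (∗) to the heavy constraint of $y$ and the light constraints $(i,\{y_i\})$ shows that $\mathcal E^B_{\ell_{\max}}>0$.

**A good rejector.** Call a constraint *safe* unless it is light with $i=1$. If $e$ is safe and $y$ is in its scope, then $y_1\notin F_e$. At any point $x'$, the safe lifted constraints whose balls contain $x'$ form a clique. If this clique is nonempty, route $x'$ to the first letter of a common word, chosen once for each clique. Otherwise route $x'$ to agent $0$. No safe constraint incurs a cost, so $\mathcal E^B_{\ell_{\max}}\le1/n$.

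**Symmetric rejectors.** If a symmetric rejector incurs a cost at one lift of a heavy constraint, it does so at all of them, and its risk is at least $1$.

Otherwise, let $\mathcal F$ consist of the sets $F$ such that it incurs no cost at any lift of any $(i,F)$. These lifts form a single orbit whenever they exist, so its risk is $1-\nu(\mathcal F)$.

Suppose $\mathcal F$ had a core $N$ of size $k$. Let $y$ list the $n$ agents outside $N$, and choose $F_i\in\mathcal F$ with $F_i\setminus N=\{y_i\}$. The heavy constraint of $y$ and the light constraints $(i,F_i)$ all have $y$ in their scope. Their forbidden sets cover $\mathcal A$, and none of their lifts incurs a cost. This contradicts (∗).

So $\mathcal F$ has no core of size at most $k$, and Lemma B.2 gives $\nu(\mathcal F)\le8\sqrt{K\ln K}/k$. In both cases, the ratio of the rejector's risk to $\mathcal E^B_{\ell_{\max}}$ is at least
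$$(K-k)\Big(1-\frac{8\sqrt{K\ln K}}k\Big)\ge K-10K^{3/4}\sqrt{\ln K}.$$
Lemma B.1 completes the proof. ∎
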